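# Reducible at a Price: Hessian Error and the Minimax Rate of Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Data mixing chooses weights for $m$ training domains so that the trained model has small validation loss. Practical methods replace the training Hessian by an approximation with error $\delta$. The guarantees of Das, Patel, Razaviyayn and Mirrokni (2026) for such methods contain an additive $O(\delta)$ term that no horizon and no budget $N$ removes. We ask whether this term belongs to the method or to the problem. With exact gradients it belongs to the method: a single training run with slightly perturbed weights reaches error $\widetilde O(N^{-1/2})$ with no Hessian information and only logarithmic dependence on $m$. With stochastic gradients it belongs to the problem until the budget is quadratic in $m$. For $N\le m^3$, we prove that the minimax error over all algorithms is
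$$\widetilde\Theta\Big(N^{-1/2}+\min\big\{\delta,\ mN^{-1/2},\ \sqrt\rho\,N^{-1/4}\big\}\Big),$$
where $\rho\in[0,\infty]$ is the Lipschitz constant of the Hessians. The lower bound comes from a hidden pair of domains that help only when used together.

## 1 Introduction

Choosing the proportions of training domains is a bilevel problem. The inner problem trains a model on a weighted loss, and the outer problem adjusts the weights to lower a validation loss. The derivative of the outer objective involves the inverse Hessian of the training loss. For large models this matrix is out of reach, so it is replaced by a crude surrogate, often a multiple of the identity.

Das et al. [1] analyze this practice for strongly convex domain losses and a convex outer objective. They update the weights once every $T$ parameter steps and optimize their bound over $T$. After $N$ steps, the error is $\widetilde O(N^{-1/2})+O(\delta)$ with exact gradients and $\widetilde O(N^{-1/4})+O(\delta)$ with stochastic gradients. They call the $O(\delta)$ term *irreducible*, since tuning their algorithm does not shrink it. For an isotropic surrogate, $\delta$ is a constant, so this term dominates as $N$ grows.

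The gradients seen during training do carry information about curvature. This raises the question we study: can any algorithm use that information to get below $\delta$, and at what budget?

Our **contributions** are as follows.

<u>Exact gradients remove the floor.</u> An algorithm that follows one gradient descent trajectory, and changes only the weights, has error $\widetilde O(N^{-1/2})$. It needs neither a Hessian surrogate nor Lipschitz Hessians (Theorem 6.1).

<u>Noise protects the floor for about $m^2$ steps.</u> Without a bound on how fast the Hessians vary, every algorithm has error $\Omega(\delta)$ as long as $N\le m^2/\delta^2$. This holds even if it knows the validation loss and may query gradients anywhere (Theorem 6.3).

<u>The threshold is sharp.</u> A Hessian-free algorithm has error $\widetilde O(m/\sqrt N+(m/N)^{1/4})$. Together with two other estimators, it gives the minimax rate in the abstract (Theorem 6.2 and Corollary 6.4).

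## 2 Related Work

**Online data mixing.** DoGE [2] reweights domains by the alignment of their gradients with the validation gradient. TANDEM [3] avoids Hessians by training a second model. Our setting and baseline are those of [1]. We know of no earlier algorithm-independent lower bound in terms of $\delta$ and $m$.

**Bilevel complexity.** Lower bounds for convex outer objectives with exact oracles appear in [4, 5]. Fully first-order stochastic methods use finite differences, whose bias is controlled by a Lipschitz Hessian [6, 7]. Kwon, Kwon and Lyu [7] proved an $\epsilon^{-6}$ lower bound for nonconvex stationarity under a localized oracle, and [8, 9, 10] treat the standard oracle. These stochastic bounds use long chains of hidden coordinates in a general lower-level problem. Here the outer objective must be convex, the weights enter linearly, and their number is prescribed. We borrow the device of encoding the outer objective in one lower-level coordinate [7], and an oracle that reveals information only rarely [11]. Legendre transforms are also used to build hard instances in [10].

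**Random horizons.** Randomized multilevel estimators [12] give nearly unbiased estimates of strongly convex minimizers at logarithmic cost [13], and have been applied to bilevel problems [14]. Parts (a) and (b) of Theorem 6.2 adapt this technique, with the linear tilt of [10] in part (b). We include them to show that our lower bound is tight.

**Optimization from function values.** We use the smoothing identity of [15], the two-point concentration argument of [16], barrier-adapted perturbations [17], and an optimistic bias correction in the spirit of [18]. For general convex objectives, a polynomial dependence on dimension is unavoidable [19, 20]. The new ingredient in our Hessian-free methods is that the outer objective is Lipschitz in a Euclidean seminorm determined by the domain gradients.

## 3 Notation and Preliminaries

We write $\Delta^m$ for the simplex, with $m\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor. The index $k$ denotes rounds, and $j$ denotes domains or coordinates. The notation $O(\cdot)$ hides constants that depend only on the parameters $\mu,L,R,G_V,L_V,\sigma$ below. The notation $\widetilde O(\cdot)$ also hides powers of $\log(mN)$. Neither hides any dependence on the model dimension $d$, on $\delta$ or on $\rho$. We assume $N\ge2$.

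## 4 Problem Formulation

Given domain losses $\ell_1,\dots,\ell_m$ and a validation loss $\mathcal L_V$ on $\mathbb R^d$, define
$$\mathcal L_T(\theta,w)=\sum_j w_j\ell_j(\theta),\qquad \theta^*(w)=\arg\min_\theta\mathcal L_T(\theta,w),\qquad F(w)=\mathcal L_V(\theta^*(w)).$$
The goal is to approach $F^*=\min_{\Delta^m}F$. Let $H^*(w)=\nabla_\theta^2\mathcal L_T(\theta^*(w),w)$.

**Assumption 4.1 (Domain losses).** Each $\ell_j$ is $C^2$, with $\mu I\preceq\nabla^2\ell_j\preceq LI$ and $\mu>0$. Its Hessian is $\rho$-Lipschitz, where $\rho=\infty$ imposes no condition. Also $\|\theta^*(w)\|\le R$ for all $w$.

**Assumption 4.2 (Validation loss).** $\mathcal L_V$ is $G_V$-Lipschitz and $L_V$-smooth, and $F$ is convex.

**Assumption 4.3 (Hessian approximator).** The algorithm has free access to symmetric matrices $\mathcal H(w)\succeq\mu I$ with $\|\mathcal H(w)-H^*(w)\|\le\delta$, where $\delta\in[0,1]$.

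**Assumption 4.4 (Stochastic gradients).** A query at $\theta$ returns estimates of $\nabla\ell_1(\theta),\dots,\nabla\ell_m(\theta)$ and $\nabla\mathcal L_V(\theta)$. Each is unbiased, with mean squared error at most $\sigma^2$. Every query uses fresh randomness, which its $m+1$ estimates may share.

The setting of [1] is the case $\rho=\infty$, with one adjustment. A strongly convex function cannot be globally Lipschitz, so we bound gradients on a ball instead. Let $\mathcal B$ be the ball of radius $R+G_V/\mu$ about the origin. On $\mathcal B$ we have $\|\nabla\ell_j\|\le G:=L(2R+G_V/\mu)$. All our training steps are projected onto $\mathcal B$. We normalize $\mathcal L_V(0)=0$, so that $|F|\le G_VR$.

Let $J(w)$ be the matrix with columns $\nabla\ell_j(\theta^*(w))$. By the implicit function theorem, $F$ is $C^1$ and
$$\nabla F(w)=-J(w)^\top H^*(w)^{-1}\nabla\mathcal L_V(\theta^*(w)),\qquad \|\nabla F(w)\|_\infty\le\Gamma:=GG_V/\mu. \tag{1}$$
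Since $J(w)w=0$ and $\nabla_\theta\mathcal L_T(\theta^*(w),w')=J(w)w'$, strong convexity gives
$$\|\theta^*(w')-\theta^*(w)\|\le\|J(w)(w'-w)\|/\mu\le(G/\mu)\|w'-w\|_1. \tag{2}$$

**The quantity of interest.** An algorithm makes at most $N$ adaptive queries and returns $\widehat w\in\Delta^m$. It may be randomized, and it knows the parameters in the assumptions. Let
$$\mathcal E(N,m,\delta,\rho)=\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\ \mathbb E\,F(\widehat w)-F^*.$$
In this definition we fix $(\mu,L,R,G_V,L_V,\sigma)=(\frac12,2,2,1,1,1)$. Our upper bounds hold for all values of these constants. Table 1 summarizes the results.

*Table 1. Error after $N$ queries, up to logarithmic factors.*

| Setting | Das et al. [1] | This paper |
|---|---|---|
| Exact gradients | $N^{-1/2}+\delta$ | $N^{-1/2}$, with no Hessian |
| Stochastic, $\rho=\infty$, $N\le m^3$ | $N^{-1/4}+\delta$ | $N^{-1/2}+\min\{\delta,m/\sqrt N\}$, optimal |
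| Stochastic, $\rho=1$, $m\ge N^{1/4}$ | $N^{-1/4}+\delta$ | $N^{-1/2}+\min\{\delta,N^{-1/4}\}$, optimal |

## 5 Motivating Example and Initial Insights

The floor is real for the algorithm of [1]. Let $\theta=(t,x)\in\mathbb R^2$ and $0<\delta\le\frac12$, and take
$$\ell_{1}=\tfrac12t^2+\delta tx+\tfrac12x^2-x,\qquad \ell_{2}=\tfrac12t^2+\delta tx+\tfrac12x^2+x,\qquad \mathcal L_V=t,\qquad \mathcal H=I.$$
Then $F(w)=-\delta(w_1-w_2)/(1-\delta^2)$. That algorithm scores domain $j$ by
$$-\eta\sum_{i<T}\big\langle\nabla\mathcal L_V,\ (I-\eta\mathcal H)^{T-1-i}\nabla\ell_j(\theta_i)\big\rangle .$$
The two domain gradients have the same $t$-coordinate, so the two scores are always equal. Uniform weights never move, and the error is $\delta/(1-\delta^2)$ for every $T$ and $N$.

The instance is nevertheless easy. Raise $w_1$, train for a while, and watch the validation loss fall. Training applies the true inverse Hessian for us.

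The difficulty is the cost of such experiments when $m$ is large. Suppose two unknown domains help only together, so that $F(w)\approx-\delta\min\{w_a,w_{a'}\}$. Spreading weight over $s$ random domains includes both with probability about $(s/m)^2$. The signal is then about $\delta/s$, which takes $s^2/\delta^2$ noisy samples to detect. The total cost is $m^2/\delta^2$ for every $s$. Without noise, arbitrarily weak signals can be read, and this obstacle disappears.

## 6 Main Results: The Price of Removing the Hessian Error

### 6.1 A Hessian-Free Algorithm

Algorithm 1 perturbs the weights along a random direction. It shapes that direction using the Gram matrix of the domain gradients, which it can observe. Let $\Pi$ be the orthogonal projector onto $\mathcal V=\{u\in\mathbb R^m:\sum_ju_j=0\}$. "Train" means $T$ projected gradient steps of size $1/L$, continuing from the current model.

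> **Algorithm 1: Data mixing with whitened weight perturbations**
>
> Set $\gamma=1/N$, $r=1/(m^3N)$ and $T=\Theta(\log(mN))$. Start from uniform weights $w_0$. For $k=0,\dots,K-1$:
> 1. Train on $w=(1-\gamma)w_k+\gamma\mathbf 1/m$. Let $J$ be the matrix of domain gradients at the resulting model.
> 2. Regard $M=\Pi(I+J^\top J/G^2)\Pi$ as an operator on $\mathcal V$. Draw $\xi$ uniformly from the sphere of radius $\sqrt{m-1}$ in $\mathcal V$, and put $u=rM^{-1/2}\xi$.
> 3. Train on $w+u$ to reach $\theta^+$. Then train on $w-u$ to reach $\theta^-$.
> 4. Set $g_k=\frac1{2r}\langle\nabla\mathcal L_V(\theta^-),\theta^+-\theta^-\rangle\,M^{1/2}\xi$, and take the exponential weights step of Lemma A.1.
>
> Return $\overline w=\frac1K\sum_kw_k$.

### 6.2 Convergence with Exact Gradients

**Theorem 6.1.** *Under Assumptions 4.1 and 4.2, with exact gradients and any $\rho\le\infty$, Algorithm 1 uses at most $N$ queries and satisfies*
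$$\mathbb E F(\overline w)-F^*=O\Big(\sqrt{\log m\,\log(mN)/N}\Big).$$

The proof is in Appendix A. Up to logarithms, this is the bound of [1] with the $O(\delta)$ term deleted. One scalar measurement per round suffices to update all $m$ weights.

### 6.3 The Stochastic Case

Noise drowns the tiny perturbations of Algorithm 1. Algorithm 2 uses larger ones, scaled separately for each domain.

> **Algorithm 2: Hessian-free data mixing with stochastic gradients**
>
> Start from uniform weights. In each of $K$ rounds, with current weights $w$:
> 1. Put $r_j=\frac14\min\{w_j,\varepsilon\sqrt{w_j}\}$. Draw independent $z_j\in[-1,1]$ with density $\cos^2(\pi z/2)$. Set $x_j=w_j+r_jz_j$.
> 2. Train on $x/\|x\|_1$ with a random horizon to get an estimate $\widehat F$ of $F(x/\|x\|_1)$.
> 3. Set $g_j=\|x\|_1\widehat F\,\pi\tan(\pi z_j/2)/r_j$.
> 4. Clip $g$, subtract a bias correction, and take a log-barrier mirror step.
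>
> Return the average of the weights. Appendix B specifies $\varepsilon$ and steps 2 and 4.

**Theorem 6.2 (Upper bounds).** *Under Assumptions 4.1–4.4, each of the following expected errors is attained with at most $N$ queries:*

*(a) $O\big(\delta+\log N\sqrt{\log m/N}\big)$, using $\mathcal H$;*

*(b) $O\big((N^{-1/2}+\sqrt\rho\,N^{-1/4})\log N\sqrt{\log m}\big)$, without $\mathcal H$, if $\rho<\infty$;*

*(c) $O\big((m/\sqrt N+(m/N)^{1/4})\log^{3/2}N\big)$, by Algorithm 2, without $\mathcal H$ and for any $\rho\le\infty$.*

**Theorem 6.3 (Lower bound).** *There is an absolute constant $c_0>0$ such that, for all $N,m\ge2$, $\delta\in[0,1]$ and $\rho\in[0,\infty]$,*
$$\mathcal E(N,m,\delta,\rho)\ge c_0\Big(N^{-1/2}+\min\big\{\delta,\ mN^{-1/2},\ \sqrt\rho\,N^{-1/4}\big\}\Big).$$
*The hard instances are $C^\infty$ and have $d\le m+1$.*

The proofs are in Appendices B and C. Since $(m/N)^{1/4}\le m/\sqrt N$ when $N\le m^3$, the two theorems combine as follows.

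**Corollary 6.4.** *The lower bound is tight up to logarithmic factors if $N\le m^3$. It is also tight whenever the minimum is attained by its first or third entry. In particular, let $\rho=\infty$ and $\delta\ge m^{-1/2}$. The budget needed to reach error $c_0\delta/2$ is $\widetilde\Theta(m^2/\delta^2)$.*

**Remark 6.5 (What the approximator is worth).** With $\rho=1$, the rate $N^{-1/4}$ of [1] is attainable with no Hessian information. For $m\ge N^{1/4}$, an approximator helps only if $\delta\lesssim N^{-1/4}$. With $\rho=\infty$ and $m\ge\sqrt N$, the minimax error is $\widetilde\Theta(\delta+N^{-1/2})$, so the floor binds every algorithm.

**Remark 6.6 (Other oracles).** The oracle in Theorem 6.3 has bounded variance but makes rare large errors. With Gaussian noise and $\rho=\infty$, the same instances give $\Omega(\min\{\delta,\sqrt{m/N}\})$, so the dependence on $m$ remains polynomial (Appendix C.4). Theorems 6.2(c) and 6.3 also hold if each query returns just one gradient, because Algorithm 2 can train by sampling one domain per step.

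### 6.4 Proof Sketch

**Exact gradients.** By (2), $F$ responds to a weight perturbation $u$ only through $Ju$. After whitening, the measured response is a Lipschitz function on a sphere, so its fluctuations do not grow with the dimension. Each coordinate of $M^{1/2}\xi$ also has bounded moments. Exponential weights needs only these coordinatewise bounds.

**Stochastic gradients.** Independent perturbations of sizes $r_j$ move $\theta^*$ by $O(\|r\|_2)$, which can be far smaller than $\|r\|_1$. Small weights can therefore be perturbed by a constant fraction of their value. The log barrier pays for the resulting variance through $\sum_j(w_j/r_j)^2=O(m+\varepsilon^{-2})$.

**Lower bound.** The argument of Section 5 covers only algorithms that observe $F$. A general algorithm may query gradients far from every $\theta^*(w)$. We plant the pair in the convex conjugate of the training loss, where $\theta^*(w)$ is explicit. We then cut the perturbation off so that, at every point of space, its squared gradient summed over all pairs is $O(\delta^2)$.

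## 7 Conclusion

The Hessian error in data mixing can always be removed, but noise determines the cost. With exact gradients, the cost is polylogarithmic in the number of domains. With stochastic gradients, it is quadratic, unless the Hessians vary slowly enough for finite differences to be cheaper.

Our bounds can differ when $N>m^3$ and $m/\sqrt N$ is the smallest entry of the minimum. We do not determine the rate in that regime. Like [1], we assume strongly convex domain losses and a convex $F$. We count oracle queries, do not optimize the dependence on condition numbers, and report no experiments. The lower bound does not cover oracles that evaluate one minibatch at several points.

---

# Appendix

Throughout, $w^*$ is a minimizer of $F$. Every mixture has error at most $2G_VR$. The upper bounds are therefore trivial when the budget allows fewer than two rounds, and we assume $K\ge2$. We use the following clipping bound: for $\tau>0$, clipping a random variable $X$ to $[-\tau,\tau]$ changes its mean by at most $\mathbb EX^2/(4\tau)$. This follows from $(|X|-\tau)_+\le X^2/(4\tau)$.

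## A Proof of Theorem 6.1

**Lemma A.1 (Exponential weights).** *Suppose that in each round, conditionally on the past,*
$$\mathbb E\,g_{k,j}^2\le V\ \text{ for all } j,\qquad \langle\mathbb Eg_k,w_k-w^*\rangle\ge F(w_k)-F^*-\beta .$$
*Let $\alpha=\sqrt{\log m/(KV)}$, and let $\widehat g_k$ be $g_k$ clipped coordinatewise to $[-1/\alpha,1/\alpha]$. Starting from uniform weights, update $w_{k+1,j}\propto w_{k,j}e^{-\alpha\widehat g_{k,j}}$. Then*
$$\mathbb EF(\overline w)-F^*\le\beta+3\sqrt{V\log m/K}.$$

*Proof.* Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$\mathrm{KL}(w^*\|w_{k+1})-\mathrm{KL}(w^*\|w_k)\le-\alpha\langle\widehat g_k,w_k-w^*\rangle+\alpha^2\sum_jw_{k,j}\widehat g_{k,j}^2 .$$
Clipping changes each coordinate's mean by at most $\alpha V/4$, and $\|w_k-w^*\|_1\le2$. Sum over $k$, take expectations and use convexity. The error is at most $\beta+\log m/(\alpha K)+\frac32\alpha V$. ∎

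*Proof of Theorem 6.1.* Each gradient step contracts the distance to the current minimizer by a factor $1-\mu/L$. So we can choose $T=O(\log(mN))$ such that each training phase ends within $r^2$ of its minimizer. Take $K=\lfloor N/(3T+2)\rfloor$. Fix a round, condition on the past, and put $n=m-1$.

For $x\in\mathcal V$ with $\|x\|\le\sqrt n$, define
$$w(x)=w+rM^{-1/2}x,\qquad f(x)=F(w(x)).$$
Since $M\succeq I$ on $\mathcal V$, we have $\|w(x)-w\|_\infty\le r\sqrt m\le\gamma/m$. Hence $w(x)\in\Delta^m$. Also $\|w(x)-w\|_1\le rm$, so $\|w(x)-w_k\|_1\le3/N$.

**Step 1: an ideal estimator.** Let
$$g^\circ=\frac{f(\xi)-f(-\xi)}{2r}\,M^{1/2}\xi .$$
For each $j$,
$$\|M^{1/2}\Pi e_j\|^2=\|\Pi e_j\|^2+\|J\Pi e_j\|^2/G^2\le5. \tag{3}$$
By (2), $\|\theta^+-\theta^-\|=O(rm)$. Smoothness and Lipschitzness of $\mathcal L_V$ then give
$$\langle\nabla\mathcal L_V(\theta^-),\theta^+-\theta^-\rangle=f(\xi)-f(-\xi)+O(r^2m^2).$$
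By (3), $\|M^{1/2}\xi\|_\infty\le\sqrt{5m}$. Therefore $\|g_k-g^\circ\|_\infty=O(rm^{5/2})=O(1/N)$.

**Step 2: its mean.** Let $X$ be uniform in the ball of radius $\sqrt n$ in $\mathcal V$. The divergence theorem gives $\mathbb E[f(\xi)\xi]=\mathbb E\nabla f(X)$. Thus $\mathbb Eg^\circ=\mathbb E\,\Pi\nabla F(w(X))$. By convexity and (1),
$$\langle\nabla F(w(X)),w_k-w^*\rangle\ge F(w_k)-F^*-2\Gamma\|w(X)-w_k\|_1 .$$
So the mean condition of Lemma A.1 holds for $g_k$ with $\beta=O(1/N)$.

**Step 3: its second moment.** The definition of $M$ gives $\|JM^{-1/2}\|\le G$ on $\mathcal V$. By (2),
$$\|J(w(x))-J\|\le\sqrt m\,L\,(r^2+Grm/\mu)=O(1).$$
Formula (1) now shows that $f$ is $O(r)$-Lipschitz on the ball.

By Lévy's concentration inequality, an odd $1$-Lipschitz function on the sphere of radius $\sqrt n$ in $\mathbb R^n$ has fourth moment bounded by an absolute constant. Apply this to $(f(\xi)-f(-\xi))/r$ and, using (3), to $(M^{1/2}\xi)_j$. Cauchy–Schwarz gives $\mathbb E(g_j^\circ)^2=O(1)$.

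Lemma A.1 with $V=O(1)$ completes the proof. ∎

## B Proof of Theorem 6.2

### B.1 Estimators with a Random Horizon

**Lemma B.1.** *Let $\|a\|\le G_V$. Run projected stochastic gradient descent on $\mathcal L_T(\cdot,w)+\langle a,\cdot\rangle$ from any point of $\mathcal B$, with steps $\eta_t=1/(\mu(t+2))$. After $T\ge1$ steps, the mean squared distance to the minimizer is $O(1/T)$.*

*Proof.* The minimizer is within $G_V/\mu$ of $\theta^*(w)$, so it lies in $\mathcal B$. The stochastic gradients have second moment at most $C=(G+G_V)^2+\sigma^2$. The mean squared distances therefore satisfy
$$e_{t+1}\le\frac t{t+2}\,e_t+\frac C{\mu^2(t+2)^2}.$$
Induction gives $e_t\le C/(\mu^2(t+1))$ for $t\ge1$. ∎

**Lemma B.2 (Multilevel estimator, after [12, 13]).** *Suppose that for each $T$, a procedure with at most $3T$ queries returns a vector $Y_T$. Suppose that every coordinate satisfies $\mathbb E(Y_{T,j}-y_j)^2\le A^2/T$ and $|y_j|\le A$. Let $\Lambda=\lceil2\log_2N\rceil$. Then there is an estimator $Y$, with expected cost at most $12\Lambda$, such that*
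$$|\mathbb EY_j-y_j|\le A/N,\qquad \mathbb EY_j^2\le20A^2\Lambda .$$

*Proof.* Draw $l\in\{1,\dots,\Lambda\}$ with probability $p_l=2^{-l}/(1-2^{-\Lambda})$. Using three runs from the same starting point, return
$$Y=Y_1+(Y_{2^l}-Y_{2^{l-1}})/p_l .$$
Telescoping gives $\mathbb EY=\mathbb EY_{2^\Lambda}$, which proves the bias bound. Each coordinate of $Y_{2^l}-Y_{2^{l-1}}$ has second moment at most $6A^22^{-l}$. Hence $\mathbb EY_j^2\le8A^2+12A^2\Lambda$. The expected cost is at most $3+9\Lambda$. ∎

We use $K=\lfloor N/(24\Lambda)\rfloor$ rounds and analyze independent levels $l$. To enforce the budget, draw all $K$ levels in advance, and redraw until their total cost bound is at most $N$. This conditions on an event of probability at least $\frac12$, by Markov's inequality. The error is nonnegative, so its expectation at most doubles.

### B.2 Parts (a) and (b)

Fix $w$ and write $\theta^*=\theta^*(w)$. Run $T$ training steps to obtain $\theta$. Average $T$ queries at $\theta$ to obtain estimates $h_j$ of the domain gradients and $a$ of the validation gradient. Project these onto the balls of radii $G$ and $G_V$, respectively. By Lemma B.1, each of $\theta,h_j,a$ has mean squared error $O(1/T)$ relative to $\theta^*,\nabla\ell_j(\theta^*),\nabla\mathcal L_V(\theta^*)$.

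**Part (a).** Put $Y_{T,j}=-\langle h_j,\mathcal H(w)^{-1}a\rangle$. All factors are bounded, so Lemma B.2 applies with $A=O(1)$ and target
$$y_j=-\langle\nabla\ell_j(\theta^*),\mathcal H(w)^{-1}\nabla\mathcal L_V(\theta^*)\rangle .$$
Since $\|\mathcal H^{-1}-(H^*)^{-1}\|\le\delta/\mu^2$, we have $\|y-\nabla F(w)\|_\infty=O(\delta)$. Apply Lemma A.1 with $\beta=O(\delta+1/N)$ and $V=O(\log N)$.

**Part (b).** Fix $\nu\in(0,1]$. Run $T$ more steps on $\mathcal L_T(\cdot,w)+\nu\langle a,\cdot\rangle$ to obtain $\theta'$, and put $Y_{T,j}=\langle h_j,\theta'-\theta\rangle/\nu$.

Let $\theta_\nu$ minimize $\mathcal L_T(\cdot,w)+\nu\langle\nabla\mathcal L_V(\theta^*),\cdot\rangle$. The minimizer is $1/\mu$-Lipschitz in the linear term, so $\mathbb E\|\theta'-\theta_\nu\|^2=O(1/T)$. Lemma B.2 therefore applies with $A=O(1/\nu)$ and target $y_j=\langle\nabla\ell_j(\theta^*),\theta_\nu-\theta^*\rangle/\nu$.

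We have $\|\theta_\nu-\theta^*\|\le\nu G_V/\mu$. Expanding the optimality condition for $\theta_\nu$ gives
$$\big\|H^*(w)(\theta_\nu-\theta^*)+\nu\nabla\mathcal L_V(\theta^*)\big\|\le\tfrac\rho2(\nu G_V/\mu)^2 .$$
Thus $\|y-\nabla F(w)\|_\infty=O(\rho\nu)$. Lemma A.1 bounds the error by
$$O\big(\rho\nu+\nu^{-1}\log N\sqrt{\log m/N}\big).$$
Choose $\nu=\min\{1,(\rho\sqrt N)^{-1/2}\}$. ∎

### B.3 Part (c)

**Estimating a value.** Train on a mixture for $T$ steps to obtain $\theta$. Draw independent $U_i$ uniform on $[0,1]$, and query a stochastic validation gradient $\widetilde\nabla\mathcal L_V$ at each point $U_i\theta$. Put
$$Y_T=\frac1T\sum_{i=1}^T\langle\widetilde\nabla\mathcal L_V(U_i\theta),\theta\rangle .$$
Given $\theta$, this has mean $\mathcal L_V(\theta)$ and variance $O(1/T)$. Lemmas B.1 and B.2 therefore give an estimate $\widehat F$ of the mixture's value, with bias $O(1/N)$ and second moment $O(\log N)$.

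**Smoothing.** Extend $F$ to the open positive orthant by $\Phi(x)=\|x\|_1F(x/\|x\|_1)$. This perspective function is convex and $C^1$. Fix a round, condition on the past, and write $w$ for the current weights. Put $u_j=r_jz_j$ and $\overline g=\mathbb E\nabla\Phi(w+u)$.

The density $p(z)=\cos^2(\pi z/2)$ vanishes at $\pm1$. Its score $-p'/p=\pi\tan(\pi z/2)$ has second moment $\pi^2$. Integration by parts gives
$$\overline g_j=\mathbb E\big[\Phi(w+u)\,\pi\tan(\pi z_j/2)\big]/r_j .$$
Since $\|w+u\|_1\le\frac54$, there are known numbers $1\le V=O(\log N)$ and $\beta=O(1/N)$ such that
$$\mathbb Eg_j^2\le V/r_j^2,\qquad |\mathbb Eg_j-\overline g_j|\le\beta/r_j. \tag{4}$$

The point $w+2u$ is still positive. By (2) and $J(w)w=0$,
$$\Phi(w+2u)-\Phi(w)\le2G_VR\,\Big|\sum_ju_j\Big|+\frac{2G_V}\mu\|J(w)u\| .$$
The $u_j$ are independent and centered, and $\|r\|\le\varepsilon/4$. So the right side has expectation $O(\varepsilon)$. For any positive $v\in\Delta^m$, convexity gives
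$$\langle\nabla\Phi(w+u),w-v\rangle\ge\big[\Phi(w+u)-\Phi(v)\big]-\big[\Phi(w+2u)-\Phi(w+u)\big].$$
Jensen's inequality gives $\mathbb E\Phi(w+u)\ge F(w)$. Hence
$$\langle\overline g,w-v\rangle\ge F(w)-F(v)-O(\varepsilon). \tag{5}$$

**The update.** Set
$$\varepsilon=(m/K)^{1/4},\qquad S=16(m+\varepsilon^{-2}),\qquad \alpha=\sqrt{\frac{m\log K}{KVS}},\qquad B=(\alpha V+\beta)S .$$
Then $\sum_j(w_j/r_j)^2\le S$, and
$$B=O\Big(\log N\,\big(m/\sqrt K+(m/K)^{1/4}\big)\Big).$$
If $B>\frac12$, any mixture satisfies the claimed bound. So assume $B\le\frac12$, which also gives $\alpha\le\frac12$. Define
$$b_j=(\alpha V+\beta)\,\frac{w_j}{r_j^2},\qquad \widehat g_j=\Big(g_j\text{ clipped to }\big[-\tfrac1{4\alpha w_j},\tfrac1{4\alpha w_j}\big]\Big)-b_j .$$
The next weights minimize $\alpha\langle\widehat g,x\rangle+D(x,w)$ over $x\in\Delta^m$, where
$$D(x,w)=\sum_j\Big(\frac{x_j}{w_j}-1-\log\frac{x_j}{w_j}\Big).$$

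**The analysis.** By (4), the clipping bound and $w_j\ge r_j$, we have $\overline g_j-2b_j\le\mathbb E\widehat g_j\le\overline g_j$. Also $\langle b,w\rangle\le B$. Therefore
$$\langle\overline g,w-v\rangle\le\langle\mathbb E\widehat g,w-v\rangle+2B. \tag{6}$$

Put $y_j=\alpha w_j\widehat g_j$. Since $\alpha w_jb_j\le\alpha B\le\frac14$, we have $|y_j|\le\frac12$. Maximizing each coordinate separately,
$$\max_{x>0}\big\{\alpha\langle\widehat g,w-x\rangle-D(x,w)\big\}=\sum_j\big(y_j-\log(1+y_j)\big)\le\sum_jy_j^2 .$$
If $w^+$ denotes the next weights, the three-point inequality for mirror descent gives
$$\alpha\langle\widehat g,w-v\rangle\le D(v,w)-D(v,w^+)+\sum_jy_j^2. \tag{7}$$
By (4),
$$\frac1\alpha\sum_j\mathbb Ey_j^2\le2\alpha VS+2\alpha\sum_jw_j^2b_j^2\le\tfrac52B .$$

Take $v=(1-1/K)w^*+\mathbf 1/(Km)$. Its divergence from the uniform weights is at most $m\log K$, and $F(v)\le F^*+O(1/K)$. Summing (5)–(7) over the rounds yields
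$$\mathbb EF(\overline w)-F^*\le\frac{m\log K}{\alpha K}+\tfrac92B+O(\varepsilon+1/K).$$
The first term equals $\alpha VS\le B$. Substituting $K=\Theta(N/\log N)$ proves (c). ∎

## C Proof of Theorem 6.3

We prove the two terms separately. The larger of them is at least half their sum.

### C.1 The Term $N^{-1/2}$

Take $d=1$, $\ell_1=\frac12(\theta-1)^2$, and $\ell_j=\frac12(\theta+1)^2$ for $j>1$. Supply exact domain gradients and $\mathcal H=1$. Let $\mathcal L_V=\pm\theta/(2\sqrt N)$ with a random sign, and add standard Gaussian noise to its gradient.

The two transcript laws have KL divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. With probability at least $\frac14$, the output therefore has $F(\widehat w)\ge0$, while $F^*=-1/(2\sqrt N)$. Thus $\mathcal E\ge1/(8\sqrt N)$.

Now let
$$n=\min\big\{m,\ \lfloor(\rho\sqrt N)^{1/2}\rfloor\big\},\qquad \overline\delta=\min\big\{\delta,\ n/(64\sqrt N)\big\}.$$
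If $n<33$, the minimum in Theorem 6.3 is at most $33/\sqrt N$, and we are done. Otherwise, it suffices to show $\mathcal E=\Omega(\overline\delta)$.

### C.2 A Perturbation That Hides a Pair

Write $z=(p,b)\in\mathbb R\times\mathbb R^n$ and $c_j=b_j+1/n$. For a pair $P=\{a,a'\}\subset\{1,\dots,n\}$, define the Fischer–Burmeister function
$$s_P(b)=c_a+c_{a'}-\sqrt{c_a^2+c_{a'}^2}.$$
It is concave and satisfies $s_P\le\min\{c_a,c_{a'}\}$. When $c_a,c_{a'}>0$, rationalizing the square root shows that $s_P\ge\frac12\min\{c_a,c_{a'}\}$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Where $s=s_P(b)>0$, put
$$y_P=\frac{p^2}{s^2}+\frac1{16ns}+\frac18\sum_{j=1}^n\frac{c_j^2}{\sqrt{c_j^2+s^2}},\qquad \Psi_P(z)=-p\,s\,\omega(y_P).$$
Put $\Psi_P=0$ elsewhere.

**Lemma C.1.** *$\Psi_P$ is $C^\infty$, and there is an absolute constant $C_0\ge1$ such that:*

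1. *$\nabla\Psi_P(0,b)=(-s_P(b),0)$ for all $b\in\Delta^n$;*
2. *$\|\nabla^2\Psi_P\|\le C_0$ and $\|\nabla^3\Psi_P\|\le16C_0n$ everywhere;*
3. *$\sum_P\|\nabla\Psi_P(z)\|^2\le64C_0^2$ for every $z$.*

*Proof.* Let $U_P=\{s_P>0,\ y_P\le1\}$. On this set $s_P\ge1/(16n)$, so it is closed. The function $\Psi_P$ vanishes outside $U_P$ and is smooth on the open set $\{s_P>0\}\supset U_P$. Hence it is smooth everywhere.

For $p=0$ and $b\in\Delta^n$, we have $s_P\ge1/(2n)$ and $\sum_jc_j=2$. So $y_P\le\frac18+\frac14<\frac12$, and $\omega(y_P)=1$ in a neighborhood. This proves item 1.

We next show that
$$\|\nabla^i\Psi_P\|\le C_0\,s_P^{\,2-i}\quad\text{on }U_P,\qquad i=1,2,3. \tag{8}$$
Fix a point of $U_P$, and let $\tau$ be the value of $s_P$ there. Rescale by $p=\tau p'$, $c=\tau c'$ and $s=\tau s'$. With $f(x,s)=x^2/\sqrt{x^2+s^2}$,
$$\frac{\Psi_P}{\tau^2}=-p's'\,\omega\Big(\frac{p'^2}{s'^2}+\frac{1}{16n\tau s'}+\frac\tau8\sum_jf(c_j',s')\Big).$$
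At the chosen point,
$$s'=1,\qquad |p'|\le1,\qquad \frac1{16n\tau}\le1,\qquad \tau\sum_jf(c'_j,1)\le8,\qquad c'_a,\,c'_{a'}\ge1 .$$
The last two facts give $\tau\le4\sqrt2$. Also $s'$ is a $1$-homogeneous function of $(c'_a,c'_{a'})$ that is smooth away from the origin. So its first three derivatives are bounded at this point by absolute constants.

It remains to bound the first three derivatives of $\tau\sum_jf(c_j',s')$, with $c'$ and $s'$ treated as independent variables. Every derivative of order $i$ of $(x^2+s^2)^{-1/2}$ is $O((x^2+s^2)^{-(i+1)/2})$. Therefore, at $s=1$ and for total order at most three,
$$|\partial_s^qf|=O(f),\qquad |\partial_x\partial_s^qf|=O(\sqrt f),\qquad |\partial_x^i\partial_s^qf|=O(1)\quad(i\ge2).$$
There are three cases.

- Derivatives in $s'$ alone are $O(\tau\sum_jf)=O(1)$.
- Derivatives of first order in $c'$ are vectors of norm $O\big(\tau(\sum_jf)^{1/2}\big)=O(\sqrt\tau)=O(1)$.
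- Derivatives of higher order in $c'$ are diagonal tensors with entries $O(\tau)$, so their operator norms are $O(1)$.

The chain rule now bounds the first three derivatives of $\Psi_P/\tau^2$ in the rescaled variables by an absolute constant. This proves (8), and item 2 follows.

For item 3, call $P$ *active* if $z\in U_P$. If no pair is active, the sum is zero. Otherwise, let $\tau$ be the smallest value of $s_P$ among active pairs, and let $I=\{j:c_j\ge\tau\}$. Every active pair is contained in $I$. The inequality $y_P\le1$ for the minimizing pair gives $\sum_{j\in I}c_j\le8\sqrt2$. Hence
$$\sum_{P\text{ active}}s_P^2\le\sum_{\{a,a'\}\subset I}c_ac_{a'}\le\tfrac12(8\sqrt2)^2=64 .$$
Apply (8) with $i=1$. ∎

### C.3 The Hard Instances

Put $\lambda=\overline\delta/(2C_0)$ and $q_P(z)=\frac12\|z\|^2+\lambda\Psi_P(z)$. By Lemma C.1, $\|\nabla^2q_P-I\|\le\overline\delta/2\le\frac12$. Let $h_P$ be the convex conjugate of $q_P$. It is smooth, and $\nabla h_P=(\nabla q_P)^{-1}$. For $\theta=(t,x)\in\mathbb R\times\mathbb R^n$, define
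$$\ell_j(\theta)=h_P(\theta)-x_{\min\{j,n\}},\qquad \mathcal L_V(\theta)=t,\qquad \mathcal H=I .$$

**The assumptions hold.** We have $\nabla^2h_P(\theta)=\nabla^2q_P(\nabla h_P(\theta))^{-1}$. This matrix has spectrum in $[\frac23,2]$ and is within $\overline\delta\le\delta$ of $I$. The map $\nabla h_P$ is $2$-Lipschitz, and matrix inversion is $4$-Lipschitz on matrices $\succeq\frac12I$. So the Hessian has Lipschitz constant at most
$$4\cdot16\lambda C_0n\cdot2=64\,\overline\delta\,n\le n^2/\sqrt N\le\rho .$$

Let $\widetilde w\in\Delta^n$ be $w$ with the weights of the identical domains $n,\dots,m$ merged. The optimality condition is $\nabla h_P(\theta)=(0,\widetilde w)$. By item 1 of Lemma C.1,
$$\theta^*(w)=\big(-\lambda s_P(\widetilde w),\ \widetilde w\big),\qquad F(w)=-\lambda s_P(\widetilde w).$$
Thus $F$ is convex and $\|\theta^*(w)\|\le2$. Equal weights on the two members of $P$ show that $F^*\le-\lambda/4$.

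**The gradients say little about $P$.** Let $D_P(\theta)=\nabla h_P(\theta)-\theta$. With $z=\nabla h_P(\theta)$, we have $\theta=z+\lambda\nabla\Psi_P(z)$. Therefore
$$\|D_P(\theta)\|=\lambda\|\nabla\Psi_P(z)\|\le\lambda\|\nabla\Psi_P(\theta)\|+\tfrac12\|D_P(\theta)\| .$$
By item 3 of Lemma C.1, for every $\theta$,
$$\sum_P\|D_P(\theta)\|^2\le4\lambda^2\cdot64C_0^2=64\,\overline\delta^{\,2}. \tag{9}$$

**The oracle.** Validation gradients are exact. The *null answer* for domain $j$ is $\theta-(0,e_{\min\{j,n\}})$, which does not depend on $P$. Let $\pi_P=\min\{1,\|D_P(\theta)\|^2\}$. With probability $\pi_P$, the oracle adds $D_P(\theta)/\pi_P$ to all the null answers. Otherwise it returns them unchanged. These estimates are unbiased. Their variance is zero if $\pi_P=0$, and otherwise equals $\|D_P\|^2(1/\pi_P-1)\le1$.

**The lower bound.** Draw $P$ uniformly from the $\binom n2\ge n^2/4$ pairs. Fix the algorithm's random seed, and consider the run in which all answers are null. Its queries and its output $\widehat w$ do not depend on $P$. The real run agrees with it until the first non-null answer. By (9) and a union bound, such an answer occurs with probability at most
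$$N\cdot\frac{64\,\overline\delta^{\,2}}{n^2/4}\le\frac1{16}.$$

For any $b\in\Delta^n$,
$$\sum_Ps_P(b)^2\le\sum_{a<a'}c_ac_{a'}\le2 .$$
So at most $128$ pairs have $s_P>\frac18$ at the merged output of the null run. Since $n\ge33$, these are at most a quarter of all pairs.

With probability at least $\frac12$, the real output therefore has $F(\widehat w)\ge-\lambda/8$, and its error is at least $\lambda/8$. Averaging over $P$ and the seed, some pair gives expected error at least
$$\lambda/16=\overline\delta/(32C_0).$$
This proves Theorem 6.3. ∎

### C.4 Gaussian Noise

Let $\rho=\infty$. If $m<33$, the bound in Remark 6.6 follows from Section C.1. Otherwise, use the instances above with $n=m$ and $\overline\delta=\min\{\delta,\frac1{64}\sqrt{m/N}\}$. In each query, add one common $\mathcal N(0,I/(m+1))$ vector to all exact domain gradients.

Let $\mathbb P_P$ be the resulting transcript law. Let $\mathbb P_0$ be the law when the same noise is added to the null answers. By the chain rule for KL divergence and (9),
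$$\frac1{\binom m2}\sum_P\mathrm{KL}(\mathbb P_0\|\mathbb P_P)\le\frac{m+1}2\cdot\frac{256N\overline\delta^{\,2}}{m^2}\le\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $\frac14$. Under $\mathbb P_0$, the output has $s_P>\frac18$ for at most a quarter of the pairs, as before. The expected error is therefore again at least $\overline\delta/(32C_0)$. ∎
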